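# An explicit tensor train SVD for correlation functions of Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of storing the $d$-point correlation of a Gaussian random field in the tensor train (TT) format is governed by the singular values of its matricizations. We determine the singular value decomposition of every matricization, square or rectangular, for every even $d$ and every covariance. Each singular triplet is given explicitly by the minimizer of a strictly convex function of at most $d/4$ variables. For a finite Karhunen-Loève expansion with distinct eigenvalues, we also express the cores of the TT-SVD through small determinants. A quasi-optimal approximation of rank $r$ then has $O(dr^2)$ nonzero core entries and is obtained from $O(dr)$ such minimizations. As applications, we prove a sharp bound for the spectral norms of all matricizations, and we find the asymptotics of their singular values for algebraically and exponentially decaying eigenvalues. In these two cases the middle TT rank is the largest at all small tolerances. For general fields this is false.

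**Keywords:** Gaussian random fields, moment tensors, tensor train decomposition, singular value decomposition, Heine–Stieltjes polynomials.

## 1 Introduction

We study the coefficient tensor $\mathcal C$ of the $d$-point correlation of a Gaussian random field in its Karhunen-Loève (KL) basis. Kressner, Kumar, Nobile and Tobler [8] approximate $\mathcal C$ in the TT format by pruning a basis of symmetrized unit tensors and recompressing the result numerically. They plot the singular values of the matricizations and find that the middle TT rank is the largest in all their experiments. We ask whether the recompression can be done analytically: *what are the singular values, the singular vectors and the cores of the TT-SVD of $\mathcal C$?*

For a flat spectrum, rotational symmetry reduces this question to spherical harmonics. That symmetry is lost when the KL eigenvalues $\lambda_j$ are distinct, but there is still an explicit answer. The singular values of the matricization with $k\le d/2$ row modes satisfy

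$$\sigma^2=k!\,(d-k)!\;[t^{d/2}]\ \prod_j(1-\lambda_j^2t)^{-1/2}\prod_{i=1}^k\frac{w_it}{1-w_it},$$

where $[t^p]$ extracts a Taylor coefficient. Each $w_i$ is either one of the $\lambda_j^2$ or the equilibrium position of a charge in a one-dimensional electrostatic problem. The singular vectors correspond to products of linear and quadratic forms. Theorem 3.4 also covers repeated eigenvalues and infinite expansions. For finitely many distinct eigenvalues, Theorem 4.3 links consecutive matricizations and gives the TT cores.

The square matricization has the same nonzero spectrum as the kernel $(x\cdot y)^{d/2}$ under a Gaussian measure. Wortsman and Loureiro [17] determine this spectrum up to constant factors, and a high-dimensional limit is treated in [12]. Related power laws with logarithmic corrections appear in [10]. The Gram matrices of the rectangular matricizations are reduced density matrices of a bosonic pair condensate. They are studied in [7, 11], with emphasis on $k\le2$. We know of no earlier formula for their spectra for general $k$ and $\lambda_j$, or for the TT-SVD cores.

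Several of our tools are classical. The electrostatic problem is due to Stieltjes [14, §6.8]. Its equations are the Bethe equations of a Richardson–Gaudin model [3, 4], which Iliev [6] has used to construct multivariate orthogonal polynomials. Lemma 3.1 is close to the formulas of Hobson and Niven for ellipsoidal harmonics, see Volkmer [16], and the operator $U$ below resembles the dynamical difference operators of [15]. Lemma 4.2 is a version of the determinant formulas of Gaudin [4] and Slavnov [13]. We prove these facts in the form in which we need them.

Section 2 introduces the notation and the electrostatic problem. Section 3 derives the singular value decompositions, and Section 4 assembles them into a tensor train. Section 5 contains the applications to norms and ranks.

## 2 Polynomial representation of $d$-point correlations

Let $f=\mathbb E[f]+\sum_i\xi_i\Phi_i$ be the KL expansion of a Gaussian random field with trace class covariance operator. The coefficient vector $\xi$ is centered Gaussian with diagonal covariance $\Lambda$, and

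$$\mathcal C=\mathbb E[\xi^{\otimes d}].$$

This tensor vanishes for odd $d$, so we take $d$ even. Let $\lambda_1>\lambda_2>\cdots$ be the $N\le\infty$ distinct positive eigenvalues, with multiplicities $\nu_j$. We put

$$a_j=\lambda_j^2,\qquad a_0=\infty,\qquad \tau_j=\sum_{i\ge j}\nu_ia_i,\qquad W(t)=\prod_j(1-a_jt)^{-\nu_j/2}.$$

Write $C^{(k)}$ for the $(1,\dots,k)$-matricization of $\mathcal C$. By symmetry it suffices to consider $k\le d/2$, and throughout

$$l=d-k,\qquad m=(l-k)/2 .$$

### 2.1 Matricizations as maps between polynomials

We group the coordinates as $x=(x_1,x_2,\dots)$ with $x_j\in\mathbb R^{\nu_j}$. A symmetric tensor $A$ of order $k$ and finite Frobenius norm is identified with the homogeneous polynomial $p(x)=\langle A,x^{\otimes k}\rangle_F$. On the space $\mathcal P_k$ of these polynomials we use the inner product $\langle p,p'\rangle=p(\partial)p'$, for which $\|p\|^2=k!\,\|A\|_F^2$. Define

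$$Q(x)=\sum_j\lambda_j|x_j|^2,\qquad q_z(x)=\sum_j\frac{\lambda_j|x_j|^2}{z-a_j},\qquad L=Q(\partial).$$

The operator $L$ is the adjoint of multiplication by $Q$.

Let $T:\mathcal P_k\to\mathcal P_l$ be given by $(Tp)(x)=\mathbb E[p(\xi)(\xi\cdot x)^l]/l!$. Then

$$\langle Tp,g\rangle=\mathbb E[p(\xi)g(\xi)],\qquad g\in\mathcal P_l. \tag{1}$$

The right-hand side is the bilinear form of $C^{(k)}$, whose row and column spaces consist of symmetric tensors. Hence the nonzero singular values of $C^{(k)}$ are those of $T$ multiplied by $\sqrt{k!\,l!}$.

Suppose that $N$ is finite. Shifting the Gaussian measure gives

$$\mathbb E[p(\xi)e^{\xi\cdot x}]=e^{Q(x)/2}\,\mathbb E[p(\xi+\Lambda x)]=e^{Q(x)/2}(e^{L/2}p)(\Lambda x).$$

The part of degree $l$ reads

$$Tp=\frac{Q^m}{2^mm!}\,Up,\qquad (Up)(x)=\sum_{i\ge0}\frac{m!}{4^i\,i!\,(m+i)!}\,Q(x)^i\,(L^ip)(\Lambda x). \tag{2}$$

The substitution $x\mapsto\Lambda x$ is self-adjoint, so $U$ is self-adjoint on $\mathcal P_k$.

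### 2.2 Labels and nodes

A *label of degree $k$* is a pair $\alpha=(\mathbf e,\mathbf n)$ of sequences of nonnegative integers with $\sum_j(e_j+2n_j)=k$, where $e_j\le1$ whenever $\nu_j=1$. We associate with it

$$n=\sum_jn_j,\qquad \rho_j=e_j+\frac{\nu_j}2,\qquad F(z)=\sum_j\frac{\rho_ja_j}{z-a_j}.$$

Let $\mathcal H_{\mathbf e}$ be the span of the products $\prod_jh_j(x_j)$ with $h_j$ harmonic and homogeneous of degree $e_j$. For simple eigenvalues it is spanned by the monomial $\prod_jx_j^{e_j}$.

By the decomposition into spherical harmonics, $\mathcal P_k$ is the orthogonal sum, over all labels, of the spaces $\mathcal H_{\mathbf e}\prod_j|x_j|^{2n_j}$. Repeated application of the Laplacians in the variables $x_j$ gives, for $h,h'\in\mathcal H_{\mathbf e}$,

$$\Big\langle h\prod_j|x_j|^{2n_j},\,h'\prod_j|x_j|^{2n_j}\Big\rangle=\langle h,h'\rangle\prod_j4^{n_j}\,n_j!\,(\rho_j)_{n_j}, \tag{3}$$

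where $(\rho)_i=\rho(\rho+1)\cdots(\rho+i-1)$.

The *nodes* of $\alpha$ are numbers $z_1>\dots>z_n$, exactly $n_j$ of which lie in $I_j=(a_j,a_{j-1})$, such that

$$F(z_b)+2\sum_{c\ne b}\frac{z_c}{z_b-z_c}=m+1,\qquad b=1,\dots,n. \tag{4}$$

**Lemma 2.1.** *Every label has a unique set of nodes. Moreover:*

1. *For finite $N$, the nodes are real-analytic functions of $\lambda_1>\dots>\lambda_N>0$.*
2. *Let $n_j=0$ for $j>J$, and fix the data with $j\le J$. As $\sum_{j>J}\rho_ja_j\to0$, the nodes converge to those obtained by omitting the terms $j>J$ from $F$.*
3. *Every node in $I_j$ is at most $k^2\tau_j$.*

*Proof.* In the variables $t_b=1/z_b$, the admissible configurations form a bounded open convex set. On this set consider

$$\mathcal E(t)=-(m+1)\sum_b\log t_b-\sum_{b,j}\rho_j\log|1-a_jt_b|-2\sum_{b<c}\log|t_b-t_c|. \tag{5}$$

This function has a positive definite Hessian and tends to $+\infty$ at the boundary. The equations $t_b\partial_b\mathcal E=0$ are (4). This proves existence and uniqueness, and the implicit function theorem gives the first claim. In the second claim, the omitted part of $\mathcal E$ tends to zero uniformly, so the minimizers converge.

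For the third claim, multiply (4) by $z_b-a_j$ and sum over the nodes in $I_j$. Poles of $F$ and nodes above $I_j$ contribute negative terms. A pole $a_i$ with $i\ge j$ contributes at most $\rho_ia_i$ for each $b$, and a node below $I_j$ at most $2a_j$ for each $b$. Each pair of nodes within $I_j$ contributes exactly $2a_j$. Therefore

$$\sum_{z_b\in I_j}(z_b-a_j)\le n_j\Big(\sum_{i\ge j}\rho_ia_i+2(n-1)a_j\Big)\le\frac{k(k-1)}2\,\tau_j .$$

Since $a_j\le\tau_j$, the claim follows. □

Existence and uniqueness hold for arbitrary real weights $\rho_j>0$ with $\sum_j\rho_ja_j<\infty$, by the same proof. We will also use a comparison principle.

**Lemma 2.2.** *Let $z_1>\dots>z_n>0$ and $\tilde z_1>\dots>\tilde z_n>0$ satisfy (4) with functions $F$ and $\tilde F$, respectively. Suppose that, for every $b$, the inequality $z_b>\tilde z_b$ implies $F(z_b)<\tilde F(\tilde z_b)$. Then $z_b\le\tilde z_b$ for all $b$.*

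*Proof.* Let $b$ maximize $z_b/\tilde z_b$, and suppose that the maximum exceeds $1$. For $c\ne b$ we have $z_c/z_b\le\tilde z_c/\tilde z_b$, and both ratios lie on the same side of $1$. The function $y/(1-y)$ increases on either side of $1$. Thus the left-hand side of the $b$th equation is strictly smaller for $z$ than for $\tilde z$, a contradiction. □

## 3 Singular value decomposition of the matricizations

For a label $\alpha$ of degree $k$, let $w_1,\dots,w_k$ be the list that contains each $a_j$ exactly $e_j$ times and each node twice. For $0\ne h\in\mathcal H_{\mathbf e}$, define

$$p_{\alpha,h}=h\prod_{b=1}^nq_{z_b},\qquad c_\alpha=(w_1\cdots w_k)^{1/2},\qquad \gamma_\alpha=[t^m]\,\frac{W(t)}{\prod_{i=1}^k(1-w_it)} .$$

The main theorem rests on three lemmas, in which $N$ is finite.

**Lemma 3.1.** *The polynomial $p=p_{\alpha,h}$ satisfies $Up=c_\alpha p$.*

*Proof.* Introduce a variable $s$, and put $\theta_b=q_{z_b}+s$ and $P(x,s)=h\prod_b\theta_b$. We have $Lh=0$ and $L(h\theta_b)=4F(z_b)h$. Partial fractions give

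$$2\sum_j\lambda_j\nabla_j\theta_b\cdot\nabla_j\theta_c-8s=8\,\frac{z_b\theta_b-z_c\theta_c}{z_c-z_b}.$$

By the product rule and (4),

$$\big(L-4s\partial_s^2-4(m+1)\partial_s\big)P=4\sum_b\frac P{\theta_b}\Big(F(z_b)+2\sum_{c\ne b}\frac{z_c}{z_b-z_c}-m-1\Big)=0 .$$

Writing $P=\sum_is^iP_i$, we obtain $P_0=p$ and $LP_i=4(i+1)(m+i+1)P_{i+1}$. Comparison with (2) shows that $(Up)(x)=P(\Lambda x,Q(x))$. The claim now follows from

$$q_z(\Lambda x)+Q(x)=z\,q_z(x),\qquad h(\Lambda x)=h(x)\prod_j\lambda_j^{e_j}. \qquad\square$$

**Lemma 3.2.** *Let $\alpha$ run over the labels of degree $k$, and $h$ over an orthogonal basis of the corresponding space $\mathcal H_{\mathbf e}$. Then the $p_{\alpha,h}$ form an orthogonal basis of $\mathcal P_k$, and the $Q^mp_{\alpha,h}$ are mutually orthogonal.*

*Proof.* The polynomials are nonzero and their number is $\dim\mathcal P_k$. Take two of them, $p=p_{\alpha,h}$ and $p'=p_{\alpha',h'}$. If $\mathbf e\ne\mathbf e'$ or $h\perp h'$, both orthogonality relations follow from the harmonic decomposition and (3).

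It remains to treat $\mathbf e=\mathbf e'$ and $\mathbf n\ne\mathbf n'$. The operator $U$ is self-adjoint, and $\langle Tp,Q^mp'\rangle$ is symmetric in $p,p'$ by (1). Lemma 3.1 and (2) therefore give

$$(c_\alpha-c_{\alpha'})\langle p,p'\rangle=0,\qquad(c_\alpha-c_{\alpha'})\langle Q^mp,Q^mp'\rangle=0 .$$

All factors are real-analytic on the connected set $\lambda_1>\dots>\lambda_N>0$. It suffices to find one point of this set at which $c_\alpha\ne c_{\alpha'}$.

Take $a_j=\delta^{(k+1)^j}$ and let $\delta\to0$. By Lemma 2.1, each node in $I_j$ lies between $a_j$ and a constant multiple of $a_j$. Hence $\prod_bz_b$ has the exact order $\delta^{\sum_jn_j(k+1)^j}$. Different $\mathbf n$ give different exponents, which finishes the proof. □

For a square matricization we have $m=0$, and these two lemmas suffice. A rectangular one also requires the norm of $Q^mp$.

**Lemma 3.3.** *The polynomial $p=p_{\alpha,h}$ satisfies $\|Q^mp\|^2=4^m(m!)^2\gamma_\alpha\|p\|^2$.*

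*Proof.* We may assume $N>m$. Otherwise we append $m$ small eigenvalues and let them tend to zero, using Lemma 2.1.

By Lemma 3.2, $p$ is an eigenvector of $L^mQ^m$, with eigenvalue $\|Q^mp\|^2/\|p\|^2$. We compute this eigenvalue by evaluation at one complex point.

Let $u,v>0$ be small, and put

$$t=uv,\qquad R_t=(I-t\Lambda^2)^{-1},\qquad B_t(x)=\sum_j\frac{\lambda_j|x_j|^2}{1-a_jt}.$$

Completing the square gives

$$\mathbb E\big[(e^{vQ/2}p)(x+\sqrt u\,\xi)\big]=W(t)\,e^{vB_t(x)/2}\;\mathbb E\big[p(R_tx+\sqrt u\,R_t^{1/2}\xi)\big]. \tag{6}$$

Both sides are power series in $u,v$ whose coefficients are polynomials in $x$. We may thus compare coefficients at complex $x$, reading $|x_j|^2$ as a sum of squares. On the left, the coefficient of $u^mv^m$ is $(L^mQ^mp)(x)/(4^m(m!)^2)$.

Choose $x$ such that $q_z(x)=\prod_j(z-a_j)^{-1}$ for all $z$. By partial fractions, this prescribes a nonzero value for each $|x_j|^2$. The directions of the $x_j$ remain free, and $h$ is homogeneous in each $x_j$, so we can arrange $h(x)\ne0$. Then

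$$p(x)\ne0,\qquad B_t(x)=\frac{t^{N-1}}{\prod_j(1-a_jt)}=O(t^m).$$

At this point $e^{vB_t/2}-1$ is divisible by $v^{m+1}$. The last expectation in (6) equals $p(R_tx)$ plus terms whose degree in $u$ exceeds their degree in $v$. Hence the coefficient of $u^mv^m$ on the right is $[t^m]\,W(t)p(R_tx)$. Finally,

$$h(R_tx)=h(x)\prod_j(1-a_jt)^{-e_j}$$

and

$$q_z(R_tx)=\frac{q_z(x)-tB_t(x)}{(1-zt)^2}-\frac{t\,\partial_t(tB_t(x))}{1-zt}=\frac{q_z(x)}{(1-zt)^2}+O(t^{m+1}).$$

The coefficient is therefore $\gamma_\alpha p(x)$. □

**Theorem 3.4.** *Let $d$ be even, $0\le k\le d/2$ and $N\le\infty$. The nonzero singular values of $C^{(k)}$ are indexed by the labels of degree $k$, each counted $\dim\mathcal H_{\mathbf e}$ times, and are given by*

$$\sigma_\alpha^2=k!\,l!\;w_1\cdots w_k\;[t^m]\,\frac{W(t)}{(1-w_1t)\cdots(1-w_kt)}. \tag{7}$$

*The left and right singular vectors are the normalized tensors of $p_{\alpha,h}$ and $Q^mp_{\alpha,h}$, where $h$ runs over an orthogonal basis of $\mathcal H_{\mathbf e}$.*

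*Proof.* For finite $N$, combine (2) with Lemmas 3.1–3.3.

For $N=\infty$, truncate the expansion. The truncated tensors converge to $\mathcal C$ in the Frobenius norm, so their ordered singular values converge. For a fixed label, Lemma 2.1 shows that the nodes converge, and with them $\sigma_\alpha$, $p_{\alpha,h}$ and $Q^mp_{\alpha,h}$. The limits are mutually orthogonal singular triplets of $C^{(k)}$.

If $e_j+n_j>0$, then all $w_i$ are at most $k^2\tau_1$, and one of them is at most $k^2\tau_j$. Hence $\sigma_\alpha^2=O(\tau_j)$, uniformly in the truncation. Only a fixed finite set of labels can therefore exceed a given positive threshold, and no nonzero singular value is missed in the limit. □

The case $k=0$ reads $\|\mathcal C\|_F^2=d!\,[t^{d/2}]W(t)$, in agreement with [8, Lemma 3.1].

**Example 3.5.** Take two simple eigenvalues, $d=6$ and $k=2$, and write $\tau=a_1+a_2$. The polynomial $x_1x_2$ has $\sigma^2=72a_1a_2\tau$. The other two labels have one node each, and (4) becomes

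$$4z^2-5\tau z+6a_1a_2=0 .$$

Each root gives $\sigma^2=24z^2(\tau+4z)$. The three values add up to $225(a_1^3+a_2^3)+135a_1a_2\tau$, which is the sum of the squared entries of $\mathcal C$.

## 4 Construction of the tensor train SVD

In this section $N$ is finite and all eigenvalues are simple. Both conditions can be met by an arbitrarily small perturbation of $\mathcal C$. A label is then described by $\mathbf n$ and the set $S_\alpha=\{j:e_j=1\}$. We take $h_\alpha=\prod_{j\in S_\alpha}x_j$ and write $p_\alpha=p_{\alpha,h_\alpha}$. Let $u_\alpha$ be the corresponding tensor of unit Frobenius norm. The nodes of a label of degree $k$ are always computed with $m=d/2-k$.

### 4.1 Locating the largest singular values

There are $\binom{N+k-1}{k}$ labels, so we need to find the dominant ones without listing them all. Let $\alpha_k^*$ be the label with all nodes in $I_1$, and with $S=\emptyset$ for even $k$ and $S=\{1\}$ for odd $k$. Every other label is assigned a *parent* by the first applicable rule below.

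- **(a)** If $n_j>0$ for some $j\ge2$, take the least such $j$ and move one node from $I_j$ to $I_{j-1}$.
- **(b)** If $j\in S$ and $j-1\notin S$ for some $j\ge2$, replace the least such $j$ by $j-1$.
- **(c)** If $S=\{1,\dots,s\}$ with $s\ge2$, remove $s-1$ and $s$ from $S$ and add a node in $I_1$.

**Lemma 4.1.** *These rules arrange the labels of degree $k$ in a tree with root $\alpha_k^*$. Every label has at most five children, and its singular value is at least as large as theirs.*

*Proof.* Rule (c) reduces $|S|$. Rules (a) and (b) preserve $|S|$ and reduce $\sum_jj(e_j+n_j)$. Thus every chain of parents ends at $\alpha_k^*$.

To undo (a), one must move a node out of $I_1$ or out of the next occupied interval. To undo (b), one must increase the last element of the initial run $1,2,\dots$ in $S$, or the first element after that run. Rule (c) can be undone in at most one way. This gives at most five children.

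The right-hand side of (7) increases in each $w_i$. It therefore suffices to show that no $w_i$ decreases on passing to the parent, whose data we mark with a tilde. We apply Lemma 2.2.

In case (a), $z_b>\tilde z_b$ forces both nodes into the same interval, where $F=\tilde F$ is strictly decreasing. In case (b), all nodes lie in $I_1$, where $F\le\tilde F$ and $F$ is strictly decreasing, and the entry $a_j$ is replaced by $a_{j-1}$.

In case (c), compare $z_1,\dots,z_n$ with $\tilde z_1,\dots,\tilde z_n$, and include the term $2\tilde z_{n+1}/(z-\tilde z_{n+1})$ in $\tilde F$. Since $\tilde z_{n+1}>a_1$, we have $F\le\tilde F$ on $(\tilde z_{n+1},\infty)$, and Lemma 2.2 applies. The entries $a_{s-1},a_s$ are replaced by two copies of the larger number $\tilde z_{n+1}$. □

A best-first search in this tree finds the $r$ largest singular values with at most $5r$ minimizations of (5).

### 4.2 Entries of the cores

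**Lemma 4.2.** *Let $\beta$ be a label with nodes $z_1,\dots,z_n$ and function $F$. As rational functions of $y_1,\dots,y_n$,*

$$\Big\langle h_\beta\prod_{b=1}^nq_{y_b},\,p_\beta\Big\rangle=4^n\,\frac{\det M}{\det\big((z_c-y_b)^{-1}\big)_{b,c}}, \tag{8}$$

*where*

$$M_{bc}=\frac1{(z_c-y_b)^2}\Big(F(y_b)-m-1+2\sum_{c'\ne c}\frac{z_{c'}}{y_b-z_{c'}}\Big).$$

*Proof.* Denote the denominator in (8) by $\Delta(y)$. By Cauchy's formula, it is a nonzero constant times $\prod_{b<b'}(y_b-y_{b'})/\prod_{b,c}(z_c-y_b)$.

Consider $\det M/\Delta$ as a function of one variable $y_b$. It has no pole at $y_{b'}$, because $\det M$ is antisymmetric. It has no pole at a node, because (4) makes every $M_{bc}\prod_{c'}(z_{c'}-y_b)$ regular there. It has at most simple poles at the $a_j$ and is $O(1/y_b)$ at infinity. Thus both sides of (8) are linear combinations of the functions $\prod_b(y_b-a_{j_b})^{-1}$, and we compare coefficients.

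Fix $j_1,\dots,j_n$, and let $s_j$ be the number of occurrences of $j$. Let $\pi(y)$ be the permanent of $\big((z_c-y_b)^{-1}\big)$. By (3), the coefficient on the left is

$$4^n\,\pi(a_{j_1},\dots,a_{j_n})\prod_ja_j^{s_j}(\rho_j)_{s_j}. \tag{9}$$

For the right-hand side, put $G(y)=F(y)-m+1+2\sum_cz_c/(y-z_c)$. Then $M_{bc}=(G(y_b)+y_b\partial_{y_b})(z_c-y_b)^{-2}$. Borchardt's identity [1] states that $\det\big((z_c-y_b)^{-2}\big)=\Delta(y)\pi(y)$, so

$$\det M=\prod_b\big(G(y_b)+y_b\partial_{y_b}\big)\,[\Delta\,\pi].$$

Set $y_b=a_{j_b}+\delta v_b$ with distinct nonzero $v_b$. The desired coefficient is the limit of $4^n\big(\prod_b\delta v_b\big)\det M/\Delta$ as $\delta\to0$. In these variables,

$$\delta v_b\big(G(y_b)+y_b\partial_{y_b}\big)=a_{j_b}(\rho_{j_b}+v_b\partial_{v_b})+O(\delta).$$

Up to a power of $\delta$ and a nonvanishing analytic function of $\delta v$, the determinant $\Delta$ equals

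$$V(v)=\prod_{b<b',\ j_b=j_{b'}}(v_b-v_{b'}).$$

In every monomial of $V$, the variables with $j_b=j$ carry the exponents $0,\dots,s_j-1$ in some order. Hence $\prod_b(\rho_{j_b}+v_b\partial_{v_b})V=V\prod_j(\rho_j)_{s_j}$, and the limit is (9). □

If $y_b=z_c$, we evaluate (8) by multiplying row $b$ of both matrices by $z_c-y_b$ and taking the limit. In particular, $\|p_\beta\|^2=4^n\det J$, where

$$J_{bb}=-F'(z_b)+\sum_{c\ne b}\frac{2z_c}{(z_b-z_c)^2},\qquad J_{bc}=-\frac{2z_b}{(z_b-z_c)^2}\quad(c\ne b).$$

For labels $\alpha$ of degree $k-1$ and $\beta$ of degree $k$, define

$$\mathcal G_k(\alpha,j,\beta)=\frac{\langle x_jp_\alpha,p_\beta\rangle}{\sqrt k\,\|p_\alpha\|\,\|p_\beta\|}. \tag{10}$$

By parity, this vanishes unless the symmetric difference of $S_\alpha$ and $S_\beta$ is $\{j\}$. In that case the numerator is given by (8), as follows.

- If $j\in S_\beta$, take for $y_1,\dots,y_n$ the nodes of $\alpha$.
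- If $j\in S_\alpha$, take for $y_1,\dots,y_{n-1}$ the nodes of $\alpha$, and use $x_j^2=\lambda_j^{-1}\lim_{y\to a_j}(y-a_j)q_y$. This amounts to setting $y_n=a_j$ and replacing the last row of $M$ by $\big(\tfrac12\lambda_j(z_c-a_j)^{-2}\big)_c$.

### 4.3 Exact and truncated decompositions

Let $r_k(\epsilon)$ be the least rank of a matrix within Frobenius distance $\epsilon$ of $C^{(k)}$. Every tensor within distance $\epsilon$ of $\mathcal C$ has $k$th TT rank at least $r_k(\epsilon)$.

**Algorithm 1** (Truncated TT-SVD of $\mathcal C$)

*Input:* even $d$, eigenvalues $\lambda_1>\dots>\lambda_N>0$, and a tolerance $0<\epsilon<\|\mathcal C\|_F$.

1. Let $\mathcal A_0$ consist of the empty label.
2. For $k=1,\dots,d/2$, collect labels of degree $k$ in $\mathcal A_k$ by best-first search from $\alpha_k^*$, until $\|\mathcal C\|_F^2-\sum_{\alpha\in\mathcal A_k}\sigma_\alpha^2\le\epsilon^2/(d-1)$.
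3. For the same $k$, evaluate (10) for $\alpha\in\mathcal A_{k-1}$ and $\beta\in\mathcal A_k$, and set $\mathcal G_{d+1-k}(\beta,j,\alpha)=\mathcal G_k(\alpha,j,\beta)$.
4. Multiply $\mathcal G_{d/2}(\alpha,j,\beta)$ by $\sigma_\beta$, and return the tensor train $\widehat{\mathcal C}$ with cores $\mathcal G_1,\dots,\mathcal G_d$.

**Theorem 4.3.** *Let $N$ be finite and the eigenvalues simple. If all labels are retained, steps 3 and 4 give an exact TT decomposition of $\mathcal C$.*

*Algorithm 1 returns a tensor train with $\|\mathcal C-\widehat{\mathcal C}\|_F\le\epsilon$ and representation ranks $r_k=r_k(\epsilon/\sqrt{d-1})$. Its $k$th core has at most $r_{k-1}r_k$ nonzero entries. With $r=\max_kr_k$, the algorithm needs at most $5dr/2$ minimizations of (5), each in at most $d/4$ variables, and $O(d^2r^2(d^2+N))$ further operations in exact arithmetic.*

*Proof.* Let $\mathbf 1_j$ be the $j$th unit vector. The number (10) equals $\langle u_\alpha\otimes\mathbf 1_j,u_\beta\rangle_F$. The $u_\alpha$ form an orthonormal basis of the symmetric tensors of order $k-1$, and $u_\beta$ is symmetric. Hence

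$$u_\beta=\sum_{\alpha,j}\mathcal G_k(\alpha,j,\beta)\,u_\alpha\otimes\mathbf 1_j=\sum_{\alpha,j}\mathcal G_k(\alpha,j,\beta)\,\mathbf 1_j\otimes u_\alpha .$$

Theorem 3.4 with $k=d/2$ gives $\mathcal C=\sum_\beta\sigma_\beta\,u_\beta\otimes u_\beta$. Inserting the two recursions proves exactness.

By Lemma 4.1, $\mathcal A_k$ indexes the $r_k$ largest singular values. Restricting the summations to these sets, from the middle outwards, applies $d-1$ orthogonal projections $\Pi_i$ to $\mathcal C$. Each satisfies $\|\mathcal C-\Pi_i\mathcal C\|_F^2\le\epsilon^2/(d-1)$. As in [5, 9], the error bound follows by iterating

$$\|\mathcal C-\Pi X\|_F^2\le\|\mathcal C-\Pi\mathcal C\|_F^2+\|\mathcal C-X\|_F^2 .$$

For each pair $(\alpha,\beta)$, at most one $j$ gives a nonzero entry, and this entry costs $O(d^3+dN)$ operations. These operations dominate the evaluations of (7). The number of minimizations follows from Lemma 4.1. □

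## 5 Application to norms and ranks

We again allow repeated eigenvalues and $N=\infty$.

### 5.1 A sharp bound for the spectral norm

**Corollary 5.1.** *Let $\nu=\|\Lambda\|_F^2/\lambda_1^2$. Then*

$$\|C^{(k)}\|_2^2\le k!\,l!\,\lambda_1^d\binom{(\nu+d)/2-1}{\lfloor k/2\rfloor}\binom{(\nu+d)/2-1}{\lfloor l/2\rfloor},$$

*with equality when all positive eigenvalues coincide.*

*Proof.* By continuity and scaling, we may prove the bound for finitely many simple eigenvalues with $\lambda_1=1$. By Lemma 4.1, the norm is attained at $\alpha_k^*$. Put $n=\lfloor k/2\rfloor$ and $\rho=\nu/2+k-2n$.

On $I_1$ we have $F(z)\le\tilde F(z):=\rho/(z-1)$. By Lemma 2.2, the nodes are bounded by the solution $\tilde z$ of (4) for $\tilde F$. Expanding $\log W$ shows that the Taylor coefficients of $W$ are bounded by those of $(1-t)^{-\nu/2}$. With $Y(t)=\prod_b(1-\tilde z_bt)$, formula (7) gives

$$\|C^{(k)}\|_2^2\le k!\,l!\,\Big(\prod_b\tilde z_b\Big)^2\,[t^m]\,(1-t)^{-\rho}\,Y(t)^{-2}.$$

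By (4), the polynomial $t(1-t)Y''+(m+1-(m+1+\rho)t)Y'$ vanishes at the zeros of $Y$, so it is a constant multiple of $Y$. Thus

$$Y={}_2F_1(-n,n+m+\rho;m+1;t),\qquad\prod_b\tilde z_b=\frac{(n+m+\rho)_n}{(m+1)_n}.$$

In particular, $[t^m](1-t)^{-\rho}Y^{-2}$ is a polynomial in $\rho$. For integer $\nu$, Lemma 3.3 with $N=1$ and (3) identify it as $(n+1)_m(n+\rho)_m/(m!)^2$. This identity therefore holds for all $\rho$. Collecting the factors gives the stated bound. For $N=1$, the bound is itself one of the values (7). □

For $k=l$, the corollary says that every tensor $A$ of order $k$ satisfies

$$\mathbb E\big[\langle A,\xi^{\otimes k}\rangle_F^2\big]\le k!\,\lambda_1^k\binom{\nu/2+k-1}{\lfloor k/2\rfloor}\|A\|_F^2 .$$

This is a sharp form of the second-moment case of a bound in [2], which has an unspecified constant depending on $k$.

### 5.2 Decay of the singular values

Let $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ be the eigenvalues repeated with multiplicity, and let $\sigma_r^{(k)}$ be the $r$th largest singular value of $C^{(k)}$. We write $\asymp$ for two-sided bounds up to constants.

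**Corollary 5.2.** *Fix $d$ and $1\le k\le d/2$, and let $r\to\infty$.*

1. *If $\lambda_{(i)}\sim A\,i^{-s}$ with $A>0$ and $s>1$, then*
$$\sigma_r^{(k)}\sim A^k\sqrt{k!\,l!\,[t^m]W(t)}\;\Big(\frac{(\log r)^{k-1}}{k!\,(k-1)!\;r}\Big)^s .$$
2. *If $\lambda_{(i)}\asymp e^{-si}$ with $s>0$, then $\log\sigma_r^{(k)}=-s\,\big((k!)^2r\big)^{1/k}+O(1)$.*

*Proof.* Replacing $\lambda_{(i)}$ by $(1+\delta/i)\lambda_{(i)}$ makes the eigenvalues simple. It multiplies every mode of $\mathcal C$ by a diagonal matrix with entries in $[1,\sqrt{1+\delta}]$. The singular values and $[t^m]W$ thus change by factors that tend to $1$ uniformly as $\delta\to0$. We may therefore assume simple eigenvalues.

Identify a label with the tuple $i_1\le\dots\le i_k$ in which $j$ occurs $e_j+2n_j$ times. The entries of $w$ belonging to $j$ lie in $[a_j,\min(a_{j-1},k^2\tau_1)]$. In both cases, (7) then gives $\sigma_\alpha\asymp\lambda_{i_1}\cdots\lambda_{i_k}$.

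In the first case, it also gives

$$\sigma_\alpha\sim A^k\sqrt{k!\,l!\,[t^m]W}\;(i_1\cdots i_k)^{-s},$$

uniformly as $i_1\to\infty$. By the classical asymptotics of the $k$-fold divisor sum, the number of tuples with $i_1\cdots i_k\le X$ is asymptotic to $X(\log X)^{k-1}/(k!\,(k-1)!)$. Tuples with bounded $i_1$ contribute a lower order. Inverting this count proves the first claim.

In the second case, the number of tuples with $i_1+\dots+i_k\le X$ is $X^k/(k!)^2+O(X^{k-1})$, and inversion proves the second claim. □

Summing the tails gives, in the two cases respectively,

$$r_k(\epsilon)\asymp\epsilon^{-\frac2{2s-1}}\,|\log\epsilon|^{\frac{2s(k-1)}{2s-1}},\qquad r_k(\epsilon)\sim\frac{|\log\epsilon|^k}{s^k(k!)^2}\qquad(\epsilon\to0).$$

For small $\epsilon$, the ranks thus increase strictly towards the middle. For algebraic decay, the limiting exponent in [8, Theorem 2.3] is optimal, and $d$ enters the rate through a power of the logarithm. This is consistent with the mild deterioration reported in [8, Section 4.1].

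### 5.3 The middle rank need not be the largest

Without regular decay, the middle rank can fail to be the largest even at arbitrarily small tolerances.

**Proposition 5.3.** *For every even $d\ge6$ there are a Gaussian random field with continuous covariance and a sequence $\epsilon_i\to0$ such that $r_{d/2-1}(\epsilon_i)>r_{d/2}(\epsilon_i)$ for all $i$.*

*Proof.* Let $\Theta_{k,l}(r)$ be the sum of the squared singular values after the first $r$, for the matricization of $\mathbb E[\xi^{\otimes(k+l)}]$ with $k$ row modes. Put $\kappa=d/2$ and $s=\kappa-2$. We start from $\Lambda=I_2$, the $2\times2$ identity, and claim that

$$(\kappa^2-1)\,\Theta_{\kappa-2,\kappa}(s)>\kappa^2\,\Theta_{\kappa-1,\kappa-1}(s). \tag{11}$$

In the unitary basis $(1,\pm\mathrm i)/\sqrt2$, an entry of the moment tensor of order $2\kappa-2$ is $(\kappa-1)!$ if both basis vectors occur equally often, and zero otherwise. The squared singular values are therefore

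$$((\kappa-1)!)^2\binom ki\binom l{\kappa-1-i},\qquad 0\le i\le k.$$

Up to the common factor, the two tails in (11) equal $\kappa$ and $2$. This proves (11) for $\kappa\ge3$.

Now take any finite spectrum satisfying (11), and append an eigenvalue $\delta$ of multiplicity $M$. As $\delta\to0$, Theorem 3.4 and Lemma 2.1 divide the squared singular values of the $(k,l)$-matricization into three groups.

- Labels not involving $\delta$ give $R_k$ values with positive limits. Here $R_k$ is the dimension of $\mathcal P_k$ for the old spectrum, so $R_{\kappa-1}\le R_\kappa$.
- Labels with $e_{N+1}=1$ and $n_{N+1}=0$ give $M$ copies of $(kl+o(1))\,\delta^2\sigma^2$, for each singular value $\sigma$ of the old $(k-1,l-1)$-matricization.
- All other values are $O(\delta^4)$.

For $r=R_\kappa+Ms$ it follows that

$$\lim_{\delta\to0}\frac{\Theta_{\kappa,\kappa}(r)}{\delta^2}=M\kappa^2\,\Theta_{\kappa-1,\kappa-1}(s),\qquad\lim_{\delta\to0}\frac{\Theta_{\kappa-1,\kappa+1}(r)}{\delta^2}=M(\kappa^2-1)\,\Theta_{\kappa-2,\kappa}(s)+O(1).$$

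The right-hand sides refer to the old spectrum, and the $O(1)$ term is bounded independently of $M$. Taking $M$ large and then $\delta$ small, we find an arbitrarily small $\epsilon$ with

$$\Theta_{\kappa,\kappa}(r)<\epsilon^2<\Theta_{\kappa-1,\kappa+1}(r).$$

This means $r_\kappa(\epsilon)\le r<r_{\kappa-1}(\epsilon)$.

These strict inequalities and (11) survive when eigenvalues with a sufficiently small sum are appended. We can therefore iterate the construction and obtain a summable spectrum. Taking trigonometric eigenfunctions on an interval gives a continuous covariance. □

## 6 Conclusions

The singular value decomposition of every matricization of a Gaussian correlation reduces to small convex problems. For finitely many simple KL eigenvalues, their solutions also determine a quasi-optimal tensor train with sparse cores. The results apply to solutions of well-posed linear PDEs with Gaussian forcing, since these solutions are again Gaussian.

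Our operation count treats the minimizations as subroutines. We have not analyzed rounding errors or tested Algorithm 1 numerically. We also leave open whether $r_k(\epsilon)\le r_{k+2}(\epsilon)$ holds for all fields whenever $k+2\le d/2$, which Proposition 5.3 does not exclude.
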